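\documentclass[twocolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}_R}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}

\title{DP-FedPGN Revisited: A Short Convergence Proof via One Displacement Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
DP-FedPGN combines client momentum, a sharpness-aware perturbation and client-level differential privacy. Its main theorem gives a non-convex convergence rate without a bound on data heterogeneity. The existing proof, inherited from FedAvg-M, solves and combines three recursive inequalities. We replace them by one displacement bound, obtained from the triangle inequality in a root-mean-square norm over the whole run, and one descent inequality. The theorem also needs a correction: as printed, it is false for the stated algorithm, because its proof relies on three premises that the algorithm need not satisfy. Under those premises, our argument gives exactly the printed bound. Without them, it gives the same optimization rate with corrected terms for the perturbation, client sampling and privacy noise. Counterexamples show that all three corrections are necessary. Our step-size conditions are weaker than the original ones.
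\end{abstract}

\begin{IEEEkeywords}
Federated learning, Differential privacy, Momentum, Data heterogeneity, Non-convex optimization
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), clients take several gradient steps on their own data before a server combines the results. Client-level privacy is obtained by clipping each update and adding Gaussian noise \cite{mcmahan}. To this template, DP-FedPGN \cite{pgn} adds momentum and a perturbation of radius $\rho$ along the last global direction. In the notation of Section~\ref{sec:setting}, Theorem~1 of \cite{pgn} states that the average squared gradient norm over $R$ rounds satisfies
\begin{equation}\label{eq:printed}
\A\lesssim \sqrt{\frac{L\Delta\sigma_l^2}{SKR}}+\frac{L\Delta}{R}+\frac{\sigma^2C^2}{S^2},
\end{equation}
with no assumption that the clients' gradients are similar.

\subsection{Motivation}
The proof in \cite{pgn} follows the analysis of FedAvg-M by Cheng, Huang, Wu and Yuan \cite{cheng}, which is the simplest earlier proof we know for this rate and this type of method. Besides a descent lemma, it has three recursions. They control the error of the momentum as a gradient estimate, the increments within a round, and the growth of the client gradients across rounds. We show that none is needed. It suffices to know how \emph{long} the momentum vector is, and this is immediate because it is an average.

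\subsection{Contributions}
\noindent\textbf{$\bullet$} We give a self-contained convergence proof that reduces to two inequalities between two numbers. It drops one of the five restrictions on the local step size and relaxes another. The FedAvg-M rate of \cite{cheng} is a special case.

\noindent\textbf{$\bullet$} The proof yields \eqref{eq:printed} under the premises used in the appendix of \cite{pgn}. For the algorithm itself, it yields a corrected bound from the stated assumptions alone, for any number of sampled clients (Theorem~\ref{thm:main}).

\noindent\textbf{$\bullet$} We show that \eqref{eq:printed} is false for the algorithm itself, and that the order of each correction is attained (Proposition~\ref{prop:false}).

\section{Related Work}
\noindent\textbf{$\bullet$ Client momentum.} Without perturbation and privacy, DP-FedPGN is FedCM \cite{fedcm}, also called FedAvg-M. The analysis in \cite{fedcm} assumes bounded gradients and bounded heterogeneity. Cheng et al.\ \cite{cheng} remove both assumptions under full participation. We keep their idea of bounding a client gradient by its initial value plus $L$ times the distance travelled. Liu \cite{ctp} obtains the same rate by a short argument for a different method, in which all clients query the same points, so that there is no client drift. The obstruction caused by partial participation is known: our two-client example is the one used by Zaccone et al.\ \cite{zaccone} for cyclic sampling, and \cite{ctp} has a similar one for uniform sampling.

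\noindent\textbf{$\bullet$ Proof techniques.} The auxiliary sequence that turns a momentum method into a gradient method is classical \cite{ghadimi,yang}. It has been applied to local updates under bounded heterogeneity \cite{yu,fedcm}. Viewing an algorithm as SGD with displaced query points is the perturbed iterate method of Mania et al.\ \cite{mania}. Closing a loop of inequalities between norms of whole trajectories is a small-gain argument, used in distributed optimization by Nedi\'c et al.\ \cite{nedic}. Our contribution is to combine these tools so that the recursions of \cite{cheng,pgn} disappear.

\section{Federated Learning Settings}\label{sec:setting}
\subsection{FL Problem Setup}
The objective on $\mathbb{R}^d$ is $f=\frac1N\sum_{i=1}^N f_i$, where $f_i(x)=\E F_i(x;\xi_i)$. In each of $R$ rounds, a uniformly random set $\mathcal S_r$ of $S$ clients takes $K$ local steps. For server iterates $x^r$ with a fixed starting point $x^0$, put
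\begin{gather*}
\Delta=f(x^0)-\inf f,\qquad G_0=\frac1N\sum_{i=1}^N\|\nabla f_i(x^0)\|^2,\\
\A=\frac1R\sum_{r=0}^{R-1}\E\|\nabla f(x^r)\|^2 .
\end{gather*}
We take $0<\Delta<\infty$. The symbol $\lesssim$ hides absolute constants.

\subsection{Differential Privacy}
The privacy mechanism applies
\[
\operatorname{clip}_C(v)=v/\max\{1,\|v\|/C\}
\]
to each update and adds $\zeta_i^r\sim\mathcal N(0,\sigma^2C^2I_d/S)$. The client sets, mini-batches and Gaussian vectors are drawn independently. We study only the effect of this mechanism on convergence.

\section{The DP-FedPGN Algorithm}
\begin{algorithm}[tb]
\caption{DP-FedPGN \cite{pgn}, with $g^0=0$}\label{alg}
\begin{algorithmic}[1]
\FOR{$r=0,\dots,R-1$}
\STATE $\delta^r=\rho g^r/\|g^r\|$, or $\delta^r=0$ if $g^r=0$
\FOR{each $i\in\mathcal S_r$, starting from $x_i^{r,0}=x^r$}
\FOR{$k=0,\dots,K-1$}
\STATE $y_i^{r,k}=x_i^{r,k}+\delta^r$, \ $h_i^{r,k}=\nabla F_i(y_i^{r,k};\xi_i^{r,k})$
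\STATE $x_i^{r,k+1}=x_i^{r,k}-\eta\big(\beta h_i^{r,k}+(1-\beta)g^r\big)$
\ENDFOR
\STATE $\bar\Delta_i^r=x_i^{r,K}-x^r+(1-\beta)\eta Kg^r$
\ENDFOR
\STATE $g^{r+1}=(1-\beta)g^r-\frac1{\eta KS}\sum_{i\in\mathcal S_r}\big(\operatorname{clip}_C(\bar\Delta_i^r)+\zeta_i^r\big)$
\STATE $x^{r+1}=x^r-\gamma g^{r+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}
Algorithm~\ref{alg} restates the method; our $x^r,g^r$ are written $\tilde x^r,\tilde g^r$ in \cite{pgn}. Define
\begin{equation}\label{eq:uz}
u^r=\frac1{NK}\sum_{i,k}\nabla f_i(y_i^{r,k}),\quad
z^r=x^r-\frac{\gamma(1-\beta)}{\beta}g^r,
\end{equation}
where unsampled clients are imagined to run their local loops too. Up to centered noise, $z^{r+1}=z^r-\gamma u^r$. This would be gradient descent if every query point $y_i^{r,k}$ were equal to $z^r$. Momentum, local steps and the perturbation therefore matter only through the displacement $y_i^{r,k}-z^r$.

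In root mean square, $L$ times this displacement is at most half the size of $u$, plus terms of the target order. The descent inequality bounds $u$ in terms of the displacement, which closes the argument. Table~\ref{tab} compares the two proofs.

\begin{table}[tb]
\centering
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
Quantity & Proof in \cite{cheng,pgn} & This proof\\
\midrule
Momentum & error recursion in $r$ & norm of an average\\
Local drift & recursion in $k$ & triangle inequality\\
Client gradients & recursion in $r$ & triangle inequality\\
Auxiliary unknowns & three sequences & two numbers\\
Restrictions on $\eta$ & five & four\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Model Behind the Printed Bound}
Lemmas 4--6 of \cite{pgn} compute as if the following premises held. We call the resulting process the \emph{reduced model}.

\noindent\textbf{(P1)} The perturbation does not move the query points relative to the server iterate. In effect, $\rho=0$.

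\noindent\textbf{(P2)} Client sampling adds no variance: the average $\bar h^r=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_k h_i^{r,k}$ satisfies $\E\|\bar h^r-u^r\|^2\le\sigma_l^2/(SK)$. This is true when $S=N$.

\noindent\textbf{(P3)} Privacy noise is not stored in the momentum, so $g^{r+1}=(1-\beta)g^r+\beta\bar h^r$. The server steps along $\tilde g^{r+1}=g^{r+1}+w^r$, where $w^r$ is centered given all earlier draws and $\E\|w^r\|^2\le\sigma^2C^2/S^2$. The local steps may be defined with either $g^r$ or $\tilde g^r$, where $\tilde g^0=0$.

In Algorithm~\ref{alg}, by contrast, the noise has $d$ coordinates, is divided by $\eta K$, and stays in the momentum for about $1/\beta$ rounds.

\section{Theoretical Analysis}
We use Assumptions 1, 3 and 4 of \cite{pgn}, renumbered.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Stochastic gradients]\label{as:noise}
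For all $i$ and $x$, the vector $\nabla F_i(x;\xi_i)-\nabla f_i(x)$ has mean zero and second moment at most $\sigma_l^2$.
\end{assumption}
\begin{assumption}[Inactive clipping]\label{as:clip}
Almost surely, $\|\bar\Delta_i^r\|\le C$ for all $i$ and $r$.
\end{assumption}

\subsection{Convergence Results}
Let $\kappa=\frac{N-S}{S(N-1)}$, with $\kappa=0$ when $S=N$, and let
\[
\Pi=\frac{C^2}{\beta\eta^2K^2}\Big(\frac{d\sigma^2}{S^2}+\kappa\Big).
\]

\begin{theorem}[Non-convex convergence]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:clip} hold, and choose
\begin{gather}
\beta=\min\Big\{1,\sqrt{\tfrac{SKL\Delta}{\sigma_l^2R}}\Big\},\quad
\gamma=\min\Big\{\tfrac1{24L},\tfrac{\beta}{6L}\Big\},\label{eq:par}\\
\eta KL\le\tfrac17\min\Big\{1,\tfrac1{\beta\gamma LR}\Big\},\label{eq:eta1}\\
\eta KL\lesssim\min\Big\{\sqrt{\tfrac{L\Delta}{G_0\beta^3R}},\tfrac1{\sqrt{\beta S}}\Big\}.\label{eq:eta2}
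\end{gather}
\textup{(a)} For every $1\le S\le N$ and $\rho,\sigma\ge0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:true}
\A\lesssim\sqrt{\frac{L\Delta\sigma_l^2}{SKR}}+\frac{L\Delta}{R}+\Pi+L^2\rho^2 .
\end{equation}
\textup{(b)} The reduced model satisfies the printed bound \eqref{eq:printed}.
\end{theorem}

The complete proof is in the Appendix.

\subsection{Comparison with the Original Statement}
The values in \eqref{eq:par} are those of \cite{pgn}. That paper imposes \eqref{eq:eta1} with an unspecified constant, which its Lemma~8 requires to be small. It imposes \eqref{eq:eta2} with $N$ in place of $S$, and it also requires $\eta KL\lesssim(\beta^3NK)^{-1/4}$. Our conditions are therefore weaker.

Like the original statement, part (a) allows partial participation without a separate heterogeneity assumption. The clipping threshold controls the sampling variance. Since $\kappa\le1/S$, this contribution is dominated by the privacy noise once $d\sigma^2\ge S$.

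Assumption~\ref{as:clip} serves only to remove the clipping and to bound that variance. If $S=N$, $\rho=\sigma=0$ and the clipping step is deleted, it is not used. Then \eqref{eq:true}, with $\Pi=0$, is the FedAvg-M rate of \cite[Theorem~1]{cheng}.

\section{Counterexamples}
This section explains why part (a) differs from \eqref{eq:printed}. The proof of Theorem~\ref{thm:main} does not depend on it.

\begin{proposition}\label{prop:false}
Consider $L^2\rho^2$ and the two summands of $\Pi$. For each of these three terms there are instances satisfying Assumptions \ref{as:smooth}--\ref{as:clip}, with the parameters prescribed in \cite{pgn}, on which that term is a positive constant, the other two vanish, and $\liminf_{R\to\infty}\A$ is at least an absolute positive constant times that term. On these instances the right side of \eqref{eq:printed} tends to zero.
\end{proposition}

\begin{proof}
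Take $L=K=S=1$, $\|x^0\|=1$ and exact gradients. Let $\eta>0$ be any admissible step size; the law of the server iterates below does not depend on it. In the first two examples $d=1$ and $\sigma=\sigma_l=0$, so $\beta=1$, $\gamma=1/24$, and the right side of \eqref{eq:printed} is $1/(2R)$.

\textbf{Perturbation.} Let $N=1$, $f(x)=x^2/2$ and $\rho>0$. Then $g^1=1$, $x^1=1-\gamma$, and by induction
\[
g^{r+1}=x^r+\rho=(1-\gamma)^{r-1}(x^1+\rho)>0\quad(r\ge1).
\]
Assumption~\ref{as:clip} holds with $C=\eta(1+\rho)$. Since $x^r\to-\rho$, we get $\A\to\rho^2$.

\textbf{Client sampling.} Let $N=2$, $\rho=0$ and $f_{1,2}(x)=x^2/2\pm x$. Then $x^{r+1}=(1-\gamma)x^r\pm\gamma$ with independent fair signs. Thus $|x^r|\le1$, Assumption~\ref{as:clip} holds with $C=2\eta$, and $\Pi=4$. Taking second moments gives $\A\to\gamma/(2-\gamma)=1/47$.

\textbf{Privacy noise.} Let $N=1$, $\rho=0$ and $0<d\sigma^2\le1$. Let $f$ be the Huber function, with $\nabla f(x)=x/\max\{1,\|x\|\}$. Fix any $\beta\in(0,1]$; it is the value in \eqref{eq:par} for the valid variance bound $\sigma_l^2=\Delta/(\beta^2R)$. Assumption~\ref{as:clip} holds with $C=\beta\eta$, so $\Pi=\beta d\sigma^2$. The right side of \eqref{eq:printed} tends to zero because $\eta\lesssim1/(\beta\gamma R)$.

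Here $g^{r+1}=(1-\beta)g^r+\beta(\nabla f(x^r)+n^r)$ with independent $n^r\sim\mathcal N(0,\sigma^2I_d)$. Put $T=2\lceil1/\beta\rceil$ and $c_j=1-(1-\beta)^j$. Unrolling $T$ rounds gives
\[
x^{r+T}=m-Z-\gamma\sum_{j=1}^Tc_j\nabla f(x^{r+T-j}),
\]
where $m$ is a function of $(x^r,g^r)$ and $Z=\gamma\sum_{j=1}^Tc_jn^{r+T-j}$ is independent of $m$. We have $\gamma T\le2/3$, $\beta/24\le\gamma\le1/24$, and $c_j\ge1/2$ for $j\ge T/2$. Hence $\mu=\E\|Z\|^2$ satisfies $\Pi\lesssim\mu\le1/36$.

At least one of $\|m\pm Z\|$ is at least $\|Z\|$. By symmetry of $Z$ and the Gaussian bound $\E\|Z\|^4\le3\mu^2$,
\begin{align*}
\E\|\nabla f(m-Z)\|^2&\ge\tfrac12\E\min\{1,\|Z\|^2\}\\
&\ge\tfrac12(\mu-3\mu^2)\ge\mu/4 .
\end{align*}
By smoothness, the left side is at most
\[
2\E\|\nabla f(x^{r+T})\|^2+2\gamma^2T\sum_{j=1}^T\E\|\nabla f(x^{r+T-j})\|^2 .
\]
Summing over $0\le r<R-T$ gives $(R-T)\mu/4\le3R\A$. Therefore $\liminf\A\ge\mu/12\gtrsim\Pi$.
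\end{proof}

\section{Conclusion}
The convergence of DP-FedPGN follows from one displacement bound and one descent inequality, once both are measured over the whole run. This argument proves the printed rate in the model where it was derived. For the algorithm itself, it preserves the two optimization terms and identifies the costs of the perturbation, client sampling and privacy noise, none of which can be omitted.

\onecolumn
\appendices

\section{Notation}
In each round, let all $N$ clients run their local loops, then draw $\mathcal S_r$, and then draw the Gaussian vectors. This does not change the law of the server iterates. Assumption~\ref{as:clip} covers all these loops, since each is selected with positive probability independently of its outcome. The errors $\epsilon_i^{r,k}=h_i^{r,k}-\nabla f_i(y_i^{r,k})$ are martingale differences, so they are orthogonal in $L^2$.

For random vectors indexed by $0\le r<R$, $1\le i\le N$ and $0\le k<K$, define the $L^2$ norm
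\[
\nn{X}=\Big(\frac1{RNK}\sum_{r,i,k}\E\|X_i^{r,k}\|^2\Big)^{1/2}.
\]
A family that lacks an index is constant in that index, so $\A=\nn{\nabla f(x)}^2$, where $x=(x^r)$. Averaging over $(i,k)$ does not increase this norm. Neither does delaying a family in $r$ or $k$ and padding with zeros. Hence taking partial sums in $r$ or $k$ multiplies the norm by at most $R$ or $K$, respectively. All norms below are finite, because there are finitely many steps, gradients grow at most linearly, and the noise has finite variance.

With $u$ and $z$ as in \eqref{eq:uz}, set
\[
a=\eta KL,\qquad b=L\rho+a\beta\Big(\sqrt{G_0}+\frac{\sigma_l}{\sqrt K}\Big),\qquad \tau^2=\frac{\sigma_l^2}{NK}+\frac\Pi\beta .
\]
The two unknowns are
\[
W=\nn{u}+\sqrt\beta\,\tau,\qquad D=L\nn{y-x}.
\]

\section{Main Lemmas}
The hypotheses of Theorem~\ref{thm:main} are in force. The first lemma collects the three sources of noise.

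\begin{lemma}[Noise]\label{lem:noise}
We have $g^{r+1}=(1-\beta)g^r+\beta(u^r+n^r)$, where $n^r$ is centered given the rounds before $r$ and $\E\|n^r\|^2\le\tau^2$.
\end{lemma}
\begin{proof}
Let $v_i=\frac1K\sum_kh_i^{r,k}=-\bar\Delta_i^r/(\beta\eta K)$ and $\bar v=\frac1N\sum_iv_i$. Clipping is inactive, so the identity holds with
\[
n^r=\frac1{NK}\sum_{i,k}\epsilon_i^{r,k}+\frac1S\sum_{i\in\mathcal S_r}(v_i-\bar v)-\frac1{\beta\eta KS}\sum_{i\in\mathcal S_r}\zeta_i^r .
\]
Each of the three terms is centered given the draws that precede it, so their second moments add. The first contributes at most $\sigma_l^2/(NK)$ and the third $d\sigma^2C^2/(\beta\eta KS)^2$. Given the $v_i$, the second contributes $\kappa s^2$, where $s^2=\frac1N\sum_i\|v_i-\bar v\|^2\le C^2/(\beta\eta K)^2$. Indeed, two draws without replacement from the vectors $v_i-\bar v$ have expected inner product $-s^2/(N-1)$.
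\end{proof}

\begin{lemma}[Displacement]\label{lem:disp}
We have $\nn{g}\le W$ and $D\le\frac13W+\frac76b$.
\end{lemma}
\begin{proof}
Since $g^0=0$,
\[
g^r=\sum_{j<r}\beta(1-\beta)^j\big(u^{r-1-j}+n^{r-1-j}\big).
\]
The weights sum to at most $1$, their squares sum to at most $\beta$, and the $n^r$ are orthogonal. Thus $\nn g\le\nn u+\sqrt\beta\,\tau=W$.

As $x^r-x^0=-\gamma\sum_{s\le r}g^s$, smoothness gives $\nn{\nabla f_i(y)}\le\sqrt{G_0}+\gamma LRW+D$. Now take norms in
\[
y_i^{r,k}-x^r=\delta^r-\eta k(1-\beta)g^r-\eta\beta\sum_{j<k}\nabla f_i(y_i^{r,j})-\eta\beta\sum_{j<k}\epsilon_i^{r,j}.
\]
The last sum has second moment at most $K\sigma_l^2$. By \eqref{eq:eta1},
\[
D\le L\rho+aW+a\beta\big(\sqrt{G_0}+\gamma LRW+D\big)+\frac{a\beta\sigma_l}{\sqrt K}\le b+\frac{2W+D}{7}.
\]
Solving for $D$ proves the claim.
\end{proof}

\section{Analysis of DP-FedPGN}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
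(a) Averaging $\nabla f_i(x^r)-\nabla f_i(y_i^{r,k})$ over $(i,k)$ gives $\nn{\nabla f(x)-u}\le D$. Since $\gamma L\le\beta/6$, Lemma~\ref{lem:disp} gives $L\nn{z-x}\le W/6$. Therefore
\begin{equation}\label{eq:two}
\nn{\nabla f(z)-u}\le\frac W2+\frac{7b}6,\qquad
\gamma L\nn{u+n}^2\le\frac\beta6\big(\nn u+\tau\big)^2\le\frac{W^2}6 .
\end{equation}
We have $z^0=x^0$ and, by Lemma~\ref{lem:noise}, $z^{r+1}=x^r-\frac\gamma\beta g^{r+1}=z^r-\gamma(u^r+n^r)$. The point $z^r$ is determined before round $r$, so $\E\langle\nabla f(z^r),n^r\rangle=0$. Smoothness yields
\[
\E f(z^{r+1})\le\E f(z^r)-\gamma\E\langle\nabla f(z^r),u^r\rangle+\frac{L\gamma^2}2\E\|u^r+n^r\|^2 .
\]
Sum over $r$, and use $2\langle p,u\rangle\ge\|u\|^2-\|p-u\|^2$ together with \eqref{eq:two}:
\[
\nn u^2\le\frac{2\Delta}{\gamma R}+\Big(\frac W2+\frac{7b}6\Big)^2+\frac{W^2}6\le\frac{2\Delta}{\gamma R}+\frac23W^2+3b^2 .
\]
Put $Q=\big(\frac{\Delta}{\gamma R}+\beta\tau^2+b^2\big)^{1/2}$. Then $W^2\le\frac54\nn u^2+5\beta\tau^2\le\frac56W^2+5Q^2$, so $W\le\sqrt{30}\,Q$ and
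\begin{equation}\label{eq:final}
\sqrt{\A}\le\nn u+D\le\tfrac43W+\tfrac76b\le9Q .
\end{equation}

It remains to insert the parameters. By \eqref{eq:par},
\[
B:=\frac{L\Delta}{\beta R}+\frac{\beta\sigma_l^2}{SK}\le\frac{L\Delta}R+2\sqrt{\frac{L\Delta\sigma_l^2}{SKR}} .
\]
We have $\Delta/(\gamma R)\le24B$ because $\gamma\ge\beta/(24L)$, and $b^2\lesssim L^2\rho^2+B$ by \eqref{eq:eta2}. Finally $\beta\tau^2\le B+\Pi$. This proves \eqref{eq:true}.

(b) In the reduced model, take $n^r=\bar h^r-u^r$, which is centered given the earlier rounds, and redefine
\[
\tau=\frac{\sigma_l}{\sqrt{SK}}+\frac{\sigma C}{S\sqrt\beta}.
\]
The identity in Lemma~\ref{lem:noise} holds by (P3). By (P2), the first step of Lemma~\ref{lem:disp} gives $\nn g\le\nn u+\sigma_l\sqrt{\beta/(SK)}$. Hence both $\nn g$ and $\nn{\tilde g}$ are at most $W$, which is all that the rest of that lemma uses about them. The same auxiliary sequence now obeys $z^{r+1}=z^r-\gamma(u^r+n^r+w^r)$, where $n^r+w^r$ is centered given the earlier rounds and $\nn{n+w}\le\tau$. So \eqref{eq:final} follows as before, with $n+w$ in place of $n$. Since $\rho=0$ and $\beta\tau^2\le2B+2\sigma^2C^2/S^2$, we obtain \eqref{eq:printed}.
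\end{proof}

\end{document}
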